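\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\hull}[1]{\langle #1\rangle}
\newcommand{\cH}{{\cal H}}
\newcommand{\cL}{{\cal L}}

\title{Fixed Points of Hopfield Type Networks of Bounded Rank\\
Are Easy to Find and Hard to Predict}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Hopfield type networks whose connection matrix agrees, off the
diagonal, with a matrix of fixed rank. The signs of the eigenvalues, the sizes
of the weights and the external fields are arbitrary. Such networks arise when
the Hebb rule is applied to distorted copies of a fixed number of standards. We
prove that an exact fixed point can be found in polynomial time. Moreover, this
fixed point is nearly optimal on all energy scales at once: to improve on it by
any amount $g$, one has to cross a barrier of at least $g/\varepsilon$. The
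network itself cannot do the same. At rank eight its relaxation can take
exponential time under every order of updates, and predicting where it stops is
PSPACE-complete.
\end{abstract}

\section{INTRODUCTION}

We study the local maxima of the functional
$$F(\sigma)=\sum_{i\ne j}J_{ij}\sigma_i\sigma_j+\sum_{i=1}^n h_i\sigma_i,
\qquad \sigma_i=\pm1,\quad J_{ij}=J_{ji}.\eqno(1)$$
A neuron is {\it unstable} if reversing its spin increases $F$. A configuration
without unstable neurons is a {\it fixed point} of the network \cite{Hop}. A
fixed point always exists. For a general matrix $\bf J$, however, finding one
is PLS-complete, that is, as hard as any local search problem \cite{SY}.

Litinskii \cite{Lit} asked for effective methods of finding the maxima of (1).
He studied the Hebb matrix built from copies of a standard vector, each copy
having one distorted coordinate, and described its fixed points when all the
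distortions are equal. He named the use of a single standard as the main
restriction of his approach. Suppose instead that there are $r$ real standards
$\xi^{(\nu)}$, and that the $\nu$-th is shown $p_\nu$ times. At each showing
one coordinate is multiplied by some factor $1-x$. The Hebb rule gives
$$J_{ij}=\sum_{\nu=1}^r\xi_i^{(\nu)}\xi_j^{(\nu)}
\left(p_\nu-x_i^{(\nu)}-x_j^{(\nu)}\right),\qquad i\ne j,\eqno(2)$$
where $x_i^{(\nu)}$ is the sum of the distortions applied to the $i$-th
coordinate of the $\nu$-th standard. With $d=2r$ this matrix has the form
$$J_{ij}=(w_i,{\bf K}w_j),\qquad i\ne j,\quad w_1,\ldots,w_n\in{\mathbb R}^d,
\eqno(3)$$
where $\bf K$ is a symmetric $(d\times d)$-matrix. We call (1), (3) a {\it
network of rank $d$}. Already for one standard $\bf K$ is indefinite, and there
may be exponentially many fixed points \cite{Lit}.

We answer two questions about networks of bounded rank. Can a fixed point be
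found efficiently? Can one efficiently find the fixed point to which the network
relaxes? The first answer is yes, for every $d$ and every $\bf K$. The second
is no, unless ${\rm P}={\rm PSPACE}$. Section~\ref{res} states the theorems,
Section~\ref{disc} interprets them, and the Appendix contains the proofs.

Let us recall the closest earlier work. If $\bf K$ is positive semidefinite,
even the global maximum can be found in polynomial time, by listing the vertices
of a zonotope \cite{AFLS,HCR}. For indefinite $\bf K$ this method works with
continuous spins \cite{HCR}, and with binary spins under additional conditions
on the matrix \cite{CKM}. In general the global maximum is NP-hard to find,
because $d=1$, ${\bf K}=-1$, $h=0$ is the number partitioning problem. In this
particular case a fixed point is found by updating the heaviest unstable neuron
first \cite{EKM}. The sampling algorithm of \cite{KLR} allows eigenvalues of
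both signs, but its running time is exponential in the size of the negative
ones. Exponentially long relaxation and simulation of Turing machines are known
for general networks \cite{SY,Orp}, and exponential relaxation is also known for
very sparse ones \cite{MT,KV}. These constructions give no bound on the rank.

We borrow four standard devices: merging nearby states of a dynamic program
\cite{IK}, bases of maximal volume \cite{AK}, a binary counter as a source of
energy \cite{Orp}, and the neighborliness of the moment curve \cite{Gale}.

{\bf Notations.} Configurations are denoted by $\sigma,\tau,\zeta$, and
$\sigma^{[j]}$ is $\sigma$ with the $j$-th spin reversed. The scalar product is
$(\cdot,\cdot)$. A network is given by rational $w_i$, $\bf K$, $h_i$, of total
length $L$ bits. We assume $n\ge2$ and $1\le d\le n$. After multiplication by a
common denominator all $J_{ij}$, $h_i$ and all values of $F$ are integers.

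\section{Mathematical Results}
\label{res}

\subsection{The search for a fixed point}

We say that $\tau$ is {\it $t$-accessible} from $\sigma$ if some sequence of
single spin reversals leads from $\sigma$ to $\tau$, and $F\ge F(\sigma)-t$
along the whole sequence.

\medskip\noindent
{\bf Theorem 1.} {\it There is a deterministic algorithm which, given a network
of rank $d$, a configuration $\sigma^{(0)}$ and a number
$\varepsilon\in(0,1)$, finds in time
$n^{O(d^2)}\varepsilon^{-O(d)}L^{O(1)}$ a configuration $\sigma^*$ such that
$F(\sigma^*)\ge F(\sigma^{(0)})$ and, for every $t\ge0$,
$$F(\tau)\le F(\sigma^*)+\varepsilon t\quad
\mbox{whenever $\tau$ is $t$-accessible from $\sigma^*$.}\eqno(4)$$
In particular, $\sigma^*$ is an exact fixed point.}
\medskip

The case $t=0$ of (4) says more than that $\sigma^*$ is a fixed point: no
sequence of neutral reversals, however long, leads from it to an unstable
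configuration. At the other extreme, $t=F(\sigma^*)-\min F$ gives
$$\max F-F(\sigma^*)\le\varepsilon(\max F-\min F).$$
The dependence on $1/\varepsilon$ cannot be replaced by a polynomial in
$\log(1/\varepsilon)$ unless ${\rm P}={\rm NP}$. Indeed, by the last inequality
an exponentially small $\varepsilon$ yields the global maximum.

Here is the idea of the proof. We split each set $\{F\ge E\}$ into {\it
classes}, which are unions of its connected components. We then raise $E$,
staying close to the top of the current class. A class is described by faces of
the cube, in which some neurons are free and the rest are frozen. The frozen
neurons act on the free ones only through a $d$-dimensional field. The main
step (Lemma 2) shows that, to the accuracy needed, this field takes only
polynomially many values. Otherwise the frozen part of one configuration could
be joined to the free part of another with a large gain, and the algorithm
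would already have found that gain at a lower $E$.

\subsection{The fixed point chosen by the dynamics}

\noindent
{\bf Theorem 2.} {\it Given a deterministic Turing machine, its input and a
bound on its tape written in unary, one can construct in polynomial time a
network of rank $8$ and an initial configuration with the following properties.
Until a fixed point is reached, exactly one neuron is unstable at each moment,
and reversing any other neuron strictly decreases $F$. At the fixed point a
designated neuron shows whether the machine accepts.

Consequently, for any order of updates, it is PSPACE-hard to predict the fixed
point reached by a network of rank $8$. For cyclic or parallel updates this
problem is PSPACE-complete. There are networks of rank $8$ and initial
configurations from which every relaxation takes $2^{n^{\Omega(1)}}$ steps.}
\medskip

Thus no rule for choosing an unstable neuron can replace the algorithm of
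Theorem 1.

\subsection{Several standards}

The matrix (2) has the form (3). The vector $w_i$ consists of the $r$ pairs
$\xi_i^{(\nu)}(1,x_i^{(\nu)})$, and $\bf K$ consists of the diagonal blocks
$\left(\begin{smallmatrix}p_\nu&-1\\-1&0\end{smallmatrix}\right)$. Hence
Theorem 1 applies to any fixed number of standards, with arbitrary distortions
and fields.

Conversely, diagonalizing the form $\bf K$ over the rationals turns (3) into
$J_{ij}=\sum_{\nu=1}^d\lambda_\nu\xi_i^{(\nu)}\xi_j^{(\nu)}$. This is (2) with
$p_\nu=n$ and $x_i^{(\nu)}=(n-\lambda_\nu)/2$. Hence the networks of Theorem 2
arise from eight real standards, each with a single value of the distortion.

\section{Discussion and Interpretations}
\label{disc}

\subsection{Neural networks}

${\bf 1^\circ.}$ In a network of rank $d$ the neurons interact only through the
$d$ overlaps $\sum_i\sigma_iw_i$. One might therefore expect its behavior to be
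simple. Theorem 2 shows that eight overlaps are enough to address a memory of
unbounded size and to run an arbitrary program on it.

${\bf 2^\circ.}$ If we only need some stable state, even a very good one, the
expectation is correct by Theorem 1. So the passage from one standard to
several preserves an effective search for fixed points. It does not preserve an
effective description of their basins of attraction, unless
${\rm P}={\rm PSPACE}$.

\subsection{The Ising model}

The Hamiltonian $-F$ describes a mean-field magnet with $d$ order parameters, in
which ferromagnetic and antiferromagnetic modes compete. The barrier between a
state and the states of lower energy governs its lifetime at low temperature
\cite{Haj}. Theorem 1 produces a state from which lowering the energy by $g$
requires a barrier of at least $g/\varepsilon$. This holds simultaneously for
all $g$, although the couplings may range over exponentially different scales.

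{\bf Note.} The algorithm is not meant to be practical, and we have not tried to
minimize the number $8$. We do not know whether the exponent of $n$ in
Theorem 1 can be made independent of $d$.

\section{Appendix}

\subsection{The classes of configurations}

{\it Hulls.} For a set $A$ of neurons put
$$\hull A=\Big\{j:\ (y,w_j)^2\le\sum_{a\in A}(y,w_a)^2
\ \mbox{ for all }y\in{\mathbb R}^d\Big\}.\eqno(5)$$
Clearly $A\subseteq\hull A$, and $A\subseteq A'$ implies
$\hull A\subseteq\hull{A'}$. Membership in $\hull A$ is a test of positive
semidefiniteness. It says that $w_j$ lies in the ellipsoid
$\{\sum\lambda_aw_a:\sum\lambda_a^2\le1\}$. Therefore
$\hull A=\{j:q(w_j)\le1\}$ for some quadratic form $q$. (If the ellipsoid is
degenerate, include in $q$ a large multiple of the squared distance to its
span.)

Let $\cH$ consist of $\emptyset$ and all sets $\{j:q(w_j)\le1\}$. These are
determined by the signs of $n$ affine functions of the $d(d+1)/2$ coefficients
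of $q$, so $|\cH|=n^{O(d^2)}$. They can be listed by adding one neuron at a time
and testing each candidate by linear programming.

\smallskip
{\it Faces.} The {\it face} $[R,\sigma]$ consists of the configurations equal
to $\sigma$ outside the set $R$. The restriction of $F$ to it is a function
$F_{R,\sigma}$ on $\{\pm1\}^R$. By (3),
$$F_{R,\sigma}(z)-F_{R,\tau}(z)=c+\sum_{j\in R}z_j(y,w_j)\eqno(6)$$
for some $c\in\mathbb R$ and $y\in{\mathbb R}^d$. The {\it distance} between two
faces with the same $R$ is the largest absolute value of (6), namely
$|c|+\sum_{j\in R}|(y,w_j)|$. Faces with different $R$ are at infinite distance.
Fixing a spin at the same value in two faces does not increase their distance.
The functions (6) form a space of dimension at most $d+1$. By comparison of
volumes, a ball of radius $\rho$ contains at most
$$(1+2\rho/\delta)^{d+1}\eqno(7)$$
faces whose mutual distances exceed $\delta$.

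\smallskip
{\it Good configurations.} Fix a {\it level} $E$. For $H\in\cH$ we define
$H$-good configurations by induction on $|H|$.
\begin{itemize}
\item A configuration $\sigma$ is $\emptyset$-good if $F(\sigma)\ge E$.
\item If $\sigma$ is $H$-good, its {\it cell} $C_H(\sigma)$ is the set of all
$H$-good configurations in $[H,\sigma]$. Its set of {\it active} neurons is
$$A_H(\sigma)=\{j:\ F(\tau^{[j]})\ge E\mbox{ for some }\tau\in C_H(\sigma)\}.$$
\item A {\it triple} $(H,H',i)$ consists of sets $H\subsetneq H'$ from $\cH$ and
a neuron $i\in H'\setminus H$. It is a {\it step at} $\sigma$ if $\sigma$ is
$H$-good and
$$H'\subseteq\hull{A_H(\sigma)\cap(H\cup\{i\})}.\eqno(8)$$
\item For $H'\ne\emptyset$, a configuration $\sigma$ is $H'$-good if some triple
$(H,H',i)$ is a step at $\sigma$.
\end{itemize}
If $\sigma$ is $H$-good, we write $H\leadsto H'$ when a chain of steps at
$\sigma$, possibly empty, leads from $H$ to $H'$. Two properties follow from the
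definition.

{\bf (P1)} A step $(H,H',i)$ at $\sigma$ is a step at every
$\tau\in C_H(\sigma)$. Hence $H\leadsto H'$ implies
$C_H(\sigma)\subseteq C_{H'}(\sigma)$ and $A_H(\sigma)\subseteq A_{H'}(\sigma)$.

{\bf (P2)} Let $\sigma$ and $\sigma'$ agree on $R$, and let
$F_{R,\sigma'}-E'\ge F_{R,\sigma}-E$ at all points. If $H\subseteq R$ and
$\sigma$ is $H$-good at level $E$, then $\sigma'$ is $H$-good at level $E'$. If
$H\cup\{i\}\subseteq R$, then a step $(H,H',i)$ at $\sigma$ at level $E$ is a
step at $\sigma'$ at level $E'$.

Property (P2) follows by induction on $|H|$: both notions use only inequalities
$F\ge E$ inside the face, and never their negations. In particular, goodness and
steps are preserved when the level is lowered.

\medskip\noindent
{\bf Lemma 1.} {\it For every $E$, the set $\{F\ge E\}$ splits into classes with
the following properties, where $\Sigma_E(\sigma)$ denotes the class of
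$\sigma$.

(a) Each class $\Sigma$ has a set $H^*\in\cH$ such that $\Sigma=C_{H^*}(\tau)$
for all $\tau\in\Sigma$. If $\tau\in\Sigma$ is $H$-good, then $H\leadsto H^*$ at
$\tau$, and so $C_H(\tau)\subseteq\Sigma$.

(b) If $F(\sigma)\ge E$ and $F(\sigma^{[j]})\ge E$, then
$\sigma^{[j]}\in\Sigma_E(\sigma)$.

(c) If $E'\le E\le F(\sigma)$, then
$\Sigma_E(\sigma)\subseteq\Sigma_{E'}(\sigma)$.}

\medskip\noindent
{\it Proof.} Fix $\sigma$ with $F(\sigma)\ge E$.

${\bf 1^\circ.}$ {\it If $\sigma$ is $H$-good, $A\subseteq A_H(\sigma)$ and
$H\subseteq\hull{A\cap H}$, then $H\leadsto\hull A$.}

By (8), $H\leadsto\hull{A\cap H}$ in at most one step. Add the other elements of
$A$ one at a time. Suppose $H\leadsto\hull{A'}$, where $A'\subset A$, and let
$a\in A\setminus A'$. By (P1) all of $A$ is active for $\hull{A'}$. If
$\hull{A'\cup\{a\}}\ne\hull{A'}$, then $(\hull{A'},\hull{A'\cup\{a\}},i)$ is a
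step. Here we take $i=a$ if $a\notin\hull{A'}$, and any new neuron $i$
otherwise.

${\bf 2^\circ.}$ {\it If $\sigma$ is $H$-good and $H'$-good, then $H\leadsto U$
and $H'\leadsto U$ for some $U$.}

Take a chain of steps through sets $\emptyset=H_0,H_1,\ldots,H_m=H$. Put
$A_0=\emptyset$ and $A_k=A_{H_{k-1}}(\sigma)\cap H_k$. The sets $A_k$ increase,
and $A_k\subseteq H_k\subseteq\hull{A_k}$. Define $H'_l$ and $A'_l$ in the same
way for $H'$, and put $U_{k,l}=\hull{A_k\cup A'_l}$. We show by induction on
$k+l$ that
$$H_k\leadsto U_{k,l}\quad\mbox{and}\quad H'_l\leadsto U_{k,l}.$$
By symmetry it is enough to prove the first relation. For $l=0$ it is
$1^\circ$. For $l\ge1$, induction gives $H_k\leadsto U_{k,l-1}$ and
$H'_{l-1}\leadsto U_{k,l-1}$. By (P1) the set $A=A_k\cup A'_l$ is active for
$U_{k,l-1}$. Also $A\cap U_{k,l-1}$ contains $A_k\cup A'_{l-1}$, so its hull
contains $U_{k,l-1}$. Now $1^\circ$ gives $U_{k,l-1}\leadsto U_{k,l}$.

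${\bf 3^\circ.}$ Let $H^*(\sigma)$ be maximal among the sets $H$ for which
$\sigma$ is $H$-good. By $2^\circ$, $H\leadsto H^*(\sigma)$ for every such $H$.
Put $\Sigma_E(\sigma)=C_{H^*(\sigma)}(\sigma)$. By (P1) it contains every cell
of $\sigma$. If $\tau\in\Sigma_E(\sigma)$, then $\Sigma_E(\sigma)$ is a cell of
$\tau$. So $\Sigma_E(\sigma)\subseteq\Sigma_E(\tau)$ and
$H^*(\sigma)\subseteq H^*(\tau)$. Then $\sigma\in\Sigma_E(\tau)$, which gives
the opposite inclusions. This proves that we have a partition satisfying (a).

In (b), the neuron $j$ lies in $A_\emptyset(\sigma)$ and in
$A_\emptyset(\sigma^{[j]})$. By $1^\circ$ both configurations are
$\hull{\{j\}}$-good, so they share a cell. Statement (c) follows from (a) and
(P2). \hfill$\Box$

\subsection{The faces of a class}

The {\it intermediate sets} of a triple $(H,H',i)$ are obtained from $H'$ by
deleting the elements of $H'\setminus(H\cup\{i\})$ one by one, in increasing
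order. We include both $H'$ and $H\cup\{i\}$. The {\it faces of a class}
$\Sigma$ are the faces $[R,\tau]$ in which $\tau\in\Sigma$ and $R$ is either
empty or an intermediate set of a step at $\tau$. They include $[H,\tau]$
whenever $\tau\in\Sigma$ is $H$-good. If a class is contained in a class of
lower level, its faces are among the faces of the latter.

For $t\ge0$ put
$$\Gamma_\sigma(t)=\max\{F(\tau):\tau\in\Sigma_{F(\sigma)-t}(\sigma)\}
-F(\sigma).$$
This function is nonnegative and nondecreasing. From now on we assume,
decreasing $\varepsilon$ if necessary, that $1/\varepsilon$ is an integer and
$\varepsilon\le1/(8dn^2)$.

\medskip\noindent
{\bf Lemma 2.} {\it Let $\theta>0$, and let
$\Gamma_\sigma(t)\le\varepsilon t$ for all $t\ge\theta$. Then the faces of
$\Sigma_{F(\sigma)-\theta}(\sigma)$ split into $n^{O(d^2)}$ groups, each of
diameter at most $20dn^2\theta$.}

\medskip\noindent
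{\it Proof.} Put $E=F(\sigma)-\theta$. The faces with $R=\emptyset$ form one
group, of diameter at most $2\theta$.

${\bf 1^\circ.}$ {\it Types.} Let $[R,\tau]$ be a face of the class which comes
from a step $(H,H',i)$, and let $A=A_H(\tau)\cap(H\cup\{i\})$. Choose
$B\subseteq A$ so that $\{w_b\}_{b\in B}$ is a basis of the span of
$\{w_a\}_{a\in A}$ and has maximal volume. By Cramer's rule, every $w_a$ has
coordinates in $[-1,1]$ in this basis. Since $R\subseteq\hull A$, definition (5)
gives
$$|(y,w_j)|\le d\sqrt n\,\max_{b\in B}|(y,w_b)|\qquad
(j\in R,\ y\in{\mathbb R}^d),\eqno(9)$$
where an empty maximum is zero. So every $w_j$ with $j\in R$ lies in the span of
the basis and has coordinates of absolute value at most $d\sqrt n$.

For each $b\in B$ choose $\zeta\in C_H(\tau)$ with $F(\zeta^{[b]})\ge E$, and put
$$m_b=\sum_{j\in R\setminus\{b\}}\zeta_jw_j .$$
Round the coordinates of $m_b$ in our basis down to multiples of $1/d$. The {\it
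type} of the face consists of $H,H',i,R,B$ and these rounded numbers. There are
at most $d^2$ such numbers, each with $n^{O(1)}$ possible values. Hence there
are $n^{O(d^2)}$ types. We group the faces by type.

Let $[R,\tau]$ and $[R,\tau']$ have the same type. Write
$f=F_{R,\tau}-F_{R,\tau'}$ in the form (6), and put
$$D=\sum_{j\in R}|(y,w_j)|,\qquad \beta=\max_{b\in B}|(y,w_b)|,\qquad
u=\theta+\varepsilon(\theta+2D).$$

${\bf 2^\circ.}$ {\it Exchanging the frozen parts.} Let $Z\subseteq\{\pm1\}^R$
consist of the restrictions of all $\zeta\in C_H(\tau)$, and of all
$\zeta^{[j]}$ with $\zeta\in C_H(\tau)$, $j\in R$, $F(\zeta^{[j]})\ge E$. Define
$Z'$ in the same way from $\tau'$. We claim that
$$f\le u\ \mbox{ on }Z',\qquad f\ge-u\ \mbox{ on }Z.\eqno(10)$$
By symmetry it is enough to prove the first inequality. It is trivial if
$f\le0$ everywhere. Otherwise $f\ge-2D$ everywhere, since the values of $f$ lie
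in $[c-D,c+D]$.

Take $\zeta'\in C_H(\tau')$, and let $\zeta$ equal $\zeta'$ on $R$ and $\tau$
outside $R$. By (P1) and (P2), $(H,H',i)$ is a step at $\zeta$ at level $E-2D$.
At this level both $\zeta$ and $\tau$ are $H'$-good, and they agree outside
$H'$. By Lemma 1,
$$\zeta\in\Sigma_{E-2D}(\tau)=\Sigma_{E-2D}(\sigma).$$
If $j\in R$ and $F(\zeta'^{[j]})\ge E$, then $F(\zeta^{[j]})\ge E-2D$, so
$\zeta^{[j]}$ lies in the same class. By the hypothesis of the lemma,
$F_{R,\tau}\le F(\sigma)+\varepsilon(\theta+2D)$ on $Z'$. Since
$F_{R,\tau'}\ge F(\sigma)-\theta$ there, (10) follows.

${\bf 3^\circ.}$ {\it The estimate.} Let $b\in B$. Apply (10) to the pair
$\zeta,\zeta^{[b]}$ that defines $m_b$, and to the pair that defines the
corresponding vector $m'_b$ of the second face. We get
$$c+(y,m_b)-|(y,w_b)|\ge-u,\qquad c+(y,m'_b)+|(y,w_b)|\le u.$$
The types coincide, so $|(y,m_b-m'_b)|\le\beta$. Subtracting the inequalities
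gives $2|(y,w_b)|\le2u+\beta$, and therefore $\beta\le2u$. By (9),
$D\le2dn^2u$. Hence
$$u\le2\theta+4\varepsilon dn^2u\le2\theta+u/2.$$
So $u\le4\theta$ and $D\le8dn^2\theta$. The sets $Z$ and $Z'$ are not empty, so
(10) also gives $|c|\le u+D$. The distance between the faces is
$|c|+D\le20dn^2\theta$. \hfill$\Box$

\subsection{The search inside a class}

For a configuration $\sigma$ and a rational $\theta>0$ put
$$\Sigma^+=\Sigma_{F(\sigma)-\theta}(\sigma),\quad
\Sigma^-=\Sigma_{F(\sigma)-3\theta}(\sigma),\quad
\Delta=\varepsilon\theta/9,\quad\delta=\Delta/n.$$

\noindent
{\bf Lemma 3.} {\it Suppose we are given $\sigma$, $\theta$ and a list $\cL$ of
faces such that every face of $\Sigma^+$ is within $\theta$ of $\cL$. In time
polynomial in $|\cL|$, $n^{d^2}$, $\varepsilon^{-d}$, $L$ and the length of
$\theta$, one can find:

(a) a configuration $\tau\in\Sigma^-$ with
$F(\tau)\ge\max_{\Sigma^+}F-2\Delta$;

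(b) a list $\cL'$ of faces with mutual distances greater than $\delta$, such
that every face of $\Sigma^+$ is within $\Delta$ of $\cL'$, and every member of
$\cL'$ is within $\Delta$ of a face of $\Sigma^-$.}

\medskip\noindent
{\it Proof.} ${\bf 1^\circ.}$ {\it A graph of faces.} Begin with the vertices
$[H,\sigma]$, $H\in\cH$, which we call {\it roots}. Process the vertices in
order of decreasing $|R|$. For a vertex with set $R$, for each $j\in R$ and each
$a=\pm1$, form the face obtained by fixing the $j$-th spin at $a$. Discard it if
it is farther than $2\theta$ from $\cL$. Otherwise draw an arc with label
$(j,a)$ to one vertex within $\delta$ of it. If there is no such vertex, make
this face a new vertex and draw the arc to it. By (7) the graph has at most
$|\cH|+|\cL|(1+4\theta/\delta)^{d+1}$ vertices. Their mutual distances exceed
$\delta$.

A vertex {\it represents} $[R,\tau]$ if it is within $(n-|R|)\delta$ of this
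face. In that case its arc labelled $(j,\tau_j)$, if present, leads to a vertex
representing $[R\setminus\{j\},\tau]$. The arc is present whenever
$[R\setminus\{j\},\tau]$ is a face of $\Sigma^+$. A vertex with $R=\emptyset$ is
a single configuration. We call it {\it terminal}, and its {\it value} is the
value of $F$. The labels along a path from a vertex with set $R$ to a terminal
{\it spell} a vector $z\in\{\pm1\}^R$.

${\bf 2^\circ.}$ {\it Accepted paths.} Put $E=F(\sigma)-2\theta$. For vertices
whose set lies in $\cH$ we define accepted paths, by induction on the size of
the set. At a terminal, the empty path is accepted if the value is at least $E$.

Let $\alpha$ be an arc from a vertex with set $H\cup\{i\}$ to a vertex with set
$H\in\cH$, and let $\Phi$ be the restriction of $F$ to the first of these faces.
Consider the paths consisting of $\alpha$ followed by an accepted path. Let
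$A(\alpha)$ be the set of $j\in H\cup\{i\}$ such that one of these paths,
spelling $z$ and ending with value $e$, satisfies
$$e+\Phi(z^{[j]})-\Phi(z)\ge E.\eqno(11)$$
A path from a vertex with set $H'$ is accepted if, for some triple $(H,H',i)$,
it runs through the intermediate sets, then takes an arc $\alpha$ from
$H\cup\{i\}$ to $H$ with $H'\subseteq\hull{A(\alpha)}$, and then follows an
accepted path.

The accepted paths are the paths of an acyclic graph of polynomial size, in
which a vertex also remembers the current triple. We build it in order of
increasing $|H'|$. When $z_j$ is fixed, $\Phi(z^{[j]})-\Phi(z)$ is an affine
function of the other labels. So (11) is tested by two longest path computations
in the part already built.

${\bf 3^\circ.}$ {\it Accuracy.} Each arc introduces an error of at most
$\delta$, so $|e-\Phi(z)|\le(|H|+1)\delta$. Suppose the initial vertex of
$\alpha$ represents $[H\cup\{i\},\zeta]$, and $\zeta$ equals $z$ on
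$H\cup\{i\}$. Then the left side of (11) differs from $F(\zeta^{[j]})$ by at
most $n\delta=\Delta$. We deduce two statements about a vertex representing
$[H',\tau]$, where $H'\in\cH$.

(i) If an accepted path from this vertex spells $\tau$ on $H'$, then at level
$E-\Delta$ the configuration $\tau$ is $H'$-good, and the triples of the path
are steps at $\tau$.

(ii) Let $\tau\in\Sigma^+$. For every chain of steps at $\tau$ from $\emptyset$
to $H'$, at level $F(\sigma)-\theta$, there is an accepted path from this vertex
which uses these triples and spells $\tau$ on $H'$.

Both are clear for $H'=\emptyset$. Otherwise let $(H,H',i)$ be the outermost
triple and $\alpha$ the corresponding arc, and use induction. In (i), the
accepted continuations of $\alpha$ spell members of $C_H(\tau)$ at level
$E-\Delta$. Hence $A(\alpha)\subseteq A_H(\tau)$ at that level, and (8) holds.
In (ii), the required arcs are present, because the faces involved are faces of
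$\Sigma^+$. Every member of $C_H(\tau)$ lies in $\Sigma^+$, so it is spelled by
an accepted continuation of $\alpha$. Since $F(\sigma)-\theta\ge E+\Delta$, we
get $A_H(\tau)\cap(H\cup\{i\})\subseteq A(\alpha)$, and the path is accepted.

${\bf 4^\circ.}$ Keep the roots $[H,\sigma]$ from which some accepted path
spells $\sigma$ on $H$, and consider all accepted paths from these roots. Each
gives a configuration, equal to $\sigma$ outside $H$. By (i) and Lemma 1, this
configuration lies in $\Sigma^-$, and every vertex of the path represents a face
of $\Sigma^-$.

Conversely, let $H^*$ be the set attached to $\Sigma^+$ by Lemma 1(a). Its root
is kept, by (ii). Every step at a configuration $\tau\in\Sigma^+$ belongs to a
chain from $\emptyset$ to $H^*$. By (ii), every member of $\Sigma^+$ is given by
one of our paths, and every face of $\Sigma^+$ is represented on one of them.

For (a) take the path with the largest terminal value. For (b) take all the
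vertices that lie on our paths. \hfill$\Box$

\subsection{The proof of Theorem 1}

The algorithm keeps a configuration $\sigma$, a number $\theta$ and a list
$\cL$. They satisfy
$$\begin{array}{l}
\Gamma_\sigma(t)\le\varepsilon t\ \mbox{ for all }t\ge3\theta,\qquad
\Gamma_\sigma(3\theta)\le\varepsilon\theta,\\[1mm]
\mbox{every face of }\Sigma_{F(\sigma)-3\theta}(\sigma)
\mbox{ is within $\theta$ of $\cL$.}\end{array}\eqno(12)$$
Let $W=1+\sum_{i\ne j}|J_{ij}|+\sum_i|h_i|$, so that $|F|<W$. Initially
$\sigma=\sigma^{(0)}$ and $\theta=2W/\varepsilon$. The initial list contains one
face for each intermediate set of each triple, and one for $\emptyset$. Then
(12) holds trivially. As long as $\varepsilon\theta\ge1$, we apply Lemma 3 and
distinguish two cases.

A). Let $F(\tau)\ge F(\sigma)+\Delta$. We replace $\sigma$ by $\tau$ and keep
$\theta$ and $\cL$. Since $\tau\in\Sigma^-$, for $t\ge3\theta$ we have
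$$\Sigma_{F(\tau)-t}(\tau)\subseteq\Sigma_{F(\sigma)-t}(\tau)
=\Sigma_{F(\sigma)-t}(\sigma).$$
Hence $\Gamma_\tau(t)\le\Gamma_\sigma(t)-\Delta$, and (12) is preserved. As
$0\le\Gamma_\sigma(3\theta)\le9\Delta$, this case occurs at most nine times for
each $\theta$.

B). Let $F(\tau)<F(\sigma)+\Delta$. By Lemma 3(a),
$\Gamma_\sigma(\theta)\le3\Delta=\varepsilon\theta/3$. For
$\theta\le t\le3\theta$ we also have
$\Gamma_\sigma(t)\le\Gamma_\sigma(3\theta)\le\varepsilon t$. So (12) is
preserved if we keep $\sigma$ and replace $\theta$ by $\theta/3$ and $\cL$ by
$\cL'$. By Lemma 2, applied with $3\theta$, the list $\cL'$ is covered by
$n^{O(d^2)}$ balls of radius $60dn^2\theta+\Delta$. By (7),
$$|\cL'|\le n^{O(d^2)}\varepsilon^{-(d+1)}.$$
This bound does not depend on the size of the previous list.

After $O(\log W)$ applications of Lemma 3 we have $\varepsilon\theta<1$, and we
output $\sigma^*=\sigma$. All stored objects are actual faces of the cube, so
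all numbers have polynomial length. The running time is therefore as stated.

Since $F$ is integer-valued, (12) now gives $\Gamma_{\sigma^*}(3\theta)=0$.
Thus $\Gamma_{\sigma^*}(t)\le\varepsilon t$ for all $t\ge0$. By Lemma 1(b),
every configuration that is $t$-accessible from $\sigma^*$ lies in
$\Sigma_{F(\sigma^*)-t}(\sigma^*)$. This proves (4). \hfill$\Box$

\subsection{The proof of Theorem 2}

Here we use neurons with values $0$ and $1$. Passing to spins multiplies the
couplings by a constant and changes the fields, so it does not affect the rank.

\smallskip\noindent
{\bf Step 1. The machine.} We may assume that the tape is binary. Add an answer
bit, and a binary counter whose range exceeds the number of configurations of
the Turing machine. The work proceeds in rounds. In each round the counter is
increased by one, starting from the lowest bit, and one step of the Turing
machine is made. The work stops when the Turing machine halts or the counter
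overflows. The answer bit is set in case of acceptance.

Let there be $m$ bits in all. Store each bit in two adjacent {\it sites},
exactly one of which is occupied. The memory is then a vector
$x\in\{0,1\}^{2m}$. To invert a bit, first fill the empty site of its pair,
which reveals the old value, and then empty the other site. Reading or writing a
bit takes at most two inversions.

We obtain a machine of the following kind. Each control state $v$ has a sign
$s_v=\pm1$, and the signs alternate along transitions. We have $\sum x_k=m$ if
$s_v=1$, and $\sum x_k=m+1$ if $s_v=-1$. A non-halting state names two equal or
adjacent sites $k_1,k_2$. During the run exactly one $k\in\{k_1,k_2\}$ permits
the change $x_k\to x_k+s_v$. The machine makes this change and follows an {\it
edge} $e=(v,k,v')$ to the next state $v'$.

The control state holds the state and head position of the Turing machine, and
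the history of the current round. Such a history is determined by its length,
the length of the carry and the scanned symbol, so there are polynomially many
control states. Let $T$ exceed the number of moves in any round. Put $c_k=2^jT$
if the site $k$ codes the value $1$ of the $j$-th counter bit
($j=0,1,\ldots$), and $c_k=0$ for the other sites. Let $g(v)$ be the number of
moves made in the current round, minus the change of $(c,x)$ in this round. A
complete round increases $(c,x)$ by $T$. Hence $g(v)+(c,x)$ grows by at least
$1$ at every move. We multiply $g$ and $c$ by $5\eta$, with a small $\eta>0$
chosen below, so that the growth is at least $5\eta$.

Finally, let the control state $v$ also hold the current {\it moments}
$\mu(v)=\sum_k(1,k,k^2)x_k$. Along an edge,
$\mu(v')=\mu(v)+s_v(1,k,k^2)$. A state is declared halting if one of its
successors would have a moment of absolute value above $2(2m)^3$. This does not
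affect the run, and the number of states remains polynomial.

\smallskip\noindent
{\bf Step 2. The trajectory.} There is a neuron for each site, each control
state and each edge. Let $C$ be the set of state and edge neurons that are on.
Call $C$ {\it legal} if it is $\{v\}$, $\{e\}$, or $\{v,e\}$ with $v$ an end of
$e$. For legal $C$ put
$$F_1(C,x)=\sum_{k<l}\big[3(k-l)^2-M_2\big]x_kx_l+
\sum_k\Big[M_2m+c_k+\sum_{a\in C}\psi_a(k)\Big]x_k+\kappa(C).\eqno(13)$$
The $\psi_a$ will be polynomials of degree at most two. Then $F_1-(c,x)$ depends
only on $C$ and the moments of $x$. So does the polynomial
$$\pi(k)=3\sum_l(k-l)^2x_l+\sum_{a\in C}\psi_a(k).$$
If $\sum x_l=m$, filling the site $k$ gains $\pi(k)+c_k$. If $\sum x_l=m+1$,
emptying it gains $-\pi(k)-c_k$. The gain of any other change of a site contains
the term $-M_2$.

For a non-halting $v$, define $\psi_v$ by requiring that, at $C=\{v\}$ and
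moments $\mu(v)$,
$$s_v\pi(k)=\lambda_v(k)-(k-k_1)(k-k_2).\eqno(14)$$
Here $\lambda_v$ is the polynomial of least degree with
$\lambda_v(k)=g(v')-g(v)-4\eta$ for each edge $(v,k,v')$. For a halting $v$
require $s_v\pi=-1$. Choose $\eta\le1/4$ so small that $|\lambda_v(k)|\le1/4$
and $|c_k|\le1/4$ for all states and sites. For an edge $e=(v,k,v')$ put
$$\psi_e(l)=s_v\big[M_1-(l-k)^2\big].$$
We take $M_1$ large compared with all the earlier quantities, and $M_2$ large
compared with $M_1$.

Choose $\kappa$ so that $F_1-(c,x)=g(v)$ at $C=\{v\}$ and moments $\mu(v)$. At
moments $\mu(v')$ and $C=\{v,e\}$, $\{e\}$, $\{v',e\}$, let it equal
$g(v')-3\eta$, $g(v')-2\eta$, $g(v')-\eta$, respectively. A move
$(v,x)\to(v',x')$ along $e=(v,k,v')$ is then imitated by five reversals:
$$(\{v\},x)\to(\{v\},x')\to(\{v,e\},x')\to(\{e\},x')\to(\{v',e\},x')
\to(\{v'\},x').\eqno(15)$$
By (14) the first gains at least $5\eta-4\eta$, and each of the others gains
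$\eta$. We check that every other reversal which keeps $C$ legal strictly
decreases $F_1$.

{\it Sites.} Changes containing the term $-M_2$ lose. At $(\{v\},x)$, a site
outside $\{k_1,k_2\}$ loses at least $1/2$ by (14), and so does every site if
$v$ is halting. Changing the site $k$ adds $3(l-k)^2$ to $s_v\pi(l)$. For
$l\ne k$,
$$3(l-k)^2-(l-k_1)(l-k_2)\ge2(l-k)^2-|l-k|\ge1.$$
So at $(\{v\},x')$ every site $l\ne k$ loses, while changing $k$ again undoes a
gain. When $e\in C$, the term $M_1$ in $\psi_e$ makes every site lose.

{\it States and edges.} Apart from the arrows of (15) and their inverses, a
legal reversal adds to $\{v\}$ an edge $f$ with an end at $v$. If $f$ enters
$v$, the gain is $-\eta$ at $x$. At $x'$ it is $-\eta+s_v\psi_f(k)<0$, because
$\psi_f$ has the sign $-s_v$. If $f=(v,l,v'')$ leaves $v$, the gain is $\eta$ at
moments $\mu(v'')$. It is therefore $\eta-M_1<0$ at $x$, and $\eta-(k-l)^2$ at
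$x'$. The latter is negative unless $f=e$.

\smallskip\noindent
{\bf Step 3. The rank.} It remains to exclude illegal sets $C$ and to write the
couplings in the form (3). Number the states by distinct positive integers
$t_v$, and put $q_v=(1,t_v,\ldots,t_v^4)$. For $e=(v,k,v')$ let
$q_e\in{\mathbb Z}^5$ be the vector of coefficients of the polynomial
$1+2(t-t_v)^2(t-t_{v'})^2$. For a state $u$, the product $(q_u,q_e)$ equals $1$
if $u$ is an end of $e$, and is at least $3$ otherwise. The product for two
states is at least $5$. For two edges it is at least $4$, since their
coefficients have the same signs. Consequently
$$F_0(C)=|C|-1-\sum_{\{a,a'\}\subseteq C,\ a\ne a'}(q_a,q_{a'})$$
is zero for legal $C$ and at most $-1$ for all other $C$.

For a site put $b_k=(1,k,k^2)$. Then $3(k-l)^2-M_2=(b_k,{\bf K}_3b_l)$, where
$${\bf K}_3=\begin{pmatrix}-M_2&0&3\\0&-6&0\\3&0&0\end{pmatrix}.$$
This matrix is invertible. So each state or edge $a$ has a vector $b_a$ with
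$(b_k,{\bf K}_3b_a)=\psi_a(k)$ for all $k$. Assign to the sites, states and
edges the $8$-dimensional vectors
$$b_k\oplus0,\qquad b_v\oplus q_v,\qquad b_e\oplus(q_e+r_e/M_3),$$
and let the coupling of each pair of neurons be given by the form
${\bf K}_3\oplus(-M_3{\bf I}_5)$. Here $r_e$ is the vector of coefficients of a
polynomial of degree at most one. It is chosen so that, at both ends $u$ of $e$,
$$(b_u,{\bf K}_3b_e)-(q_u,r_e)=\kappa(\{u,e\})-\kappa(\{u\})-\kappa(\{e\}).$$
Give the site $k$ the linear coefficient $M_2m+c_k$, and give a state or edge
$a$ the coefficient $M_3+\kappa(\{a\})$.

The resulting functional equals $M_3+F_1(C,x)$ for legal $C$. For every $C$ it
differs from $M_3+M_3F_0(C)$ by a quantity bounded uniformly in $M_3\ge1$. So
for large $M_3$ every reversal from a legal set to an illegal one loses. All the
numbers can be taken of polynomial length.

The network is therefore forced to follow (15), and it stops exactly when the
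machine does. A site of the answer bit is the designated neuron. This proves
PSPACE-hardness. Cyclic and parallel updates can be simulated in polynomial
space, which gives completeness. Finally, a Turing machine that never halts
makes the network run until the counter overflows, which takes
$2^{n^{\Omega(1)}}$ steps. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{Hop} J. J. Hopfield, Proc. Natl. Acad. Sci. USA {\bf 79}, 2554 (1982).
\bibitem{SY} A. A. Sch\"affer and M. Yannakakis, SIAM J. Comput. {\bf 20}, 56
(1991).
\bibitem{Lit} L. B. Litinskii, {\it Fixed points of Hopfield type neural
networks}, arXiv:cond-mat/9906197.
\bibitem{AFLS} K. Allemand, K. Fukuda, T. M. Liebling and E. Steiner, Math.
Program. {\bf 91}, 49 (2001).
\bibitem{HCR} M. Hlad\'{\i}k, M. \v{C}ern\'y and M. Rada, {\it A new
polynomially solvable class of quadratic optimization problems with box
constraints}, arXiv:1911.10877.
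\bibitem{CKM} E. \c{C}ela, B. Klinz and C. Meyer, J. Comb. Optim. {\bf 12}, 187
(2006).
\bibitem{EKM} E. Even-Dar, A. Kesselman and Y. Mansour, ACM Trans. Algorithms
{\bf 3}, article 32 (2007).
\bibitem{KLR} F. Koehler, H. Lee and A. Risteski, {\it Sampling approximately
low-rank Ising models: MCMC meets variational methods}, arXiv:2202.08907.
\bibitem{Orp} P. Orponen, Neural Comput. {\bf 8}, 403 (1996).
\bibitem{MT} B. Monien and T. Tscheuschner, {\it On the power of nodes of degree
four in the local Max-Cut problem}, in Proc. CIAC 2010, p. 264.
\bibitem{KV} A. Kaznatcheev and W. Volgering, {\it All ascents exponential from
valued constraint graphs of pathwidth three}, arXiv:2601.16156.
\bibitem{IK} O. H. Ibarra and C. E. Kim, J. ACM {\bf 22}, 463 (1975).
\bibitem{AK} B. Awerbuch and R. Kleinberg, J. Comput. Syst. Sci. {\bf 74}, 97
(2008).
\bibitem{Gale} D. Gale, {\it Neighborly and cyclic polytopes}, Proc. Symp. Pure
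Math. {\bf 7}, 225 (1963).
\bibitem{Haj} B. Hajek, Math. Oper. Res. {\bf 13}, 311 (1988).
\end{thebibliography}

\end{document}
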